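# Maliciously Fallible Teachers: Tight Bounds for Learning Monotone DNF with a Fixed Set of Faulty Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin and Slonim asked how much power an adversary needs to prevent the learning of monotone DNF formulas, if it may specify the vectors on which membership queries fail. We determine the tradeoff up to a constant factor in the exponent. Suppose the adversary fixes any $L$ vectors in advance and may withhold or falsify the answers there. We give a randomized algorithm that uses equivalence and membership queries to identify any $m$-term, $n$-variable monotone DNF formula in expected time
$$(mn)^{O(1)}\,2^{O\left(\sqrt{\log L\,\log(m\log L)}\right)}.$$
Earlier bounds grow at least linearly in $L$, until they reach the cost of learning without membership queries. For $\log L\le m\le L/2$ our exponent is optimal among learners with DNF hypotheses. For $L=m^c$ and $n\le m$ the time is $m^{O(\sqrt c)}$, and under a conjecture on local pseudorandom generators the order $\sqrt c$ is optimal for every polynomial-time evaluable hypothesis representation.

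**Keywords:** exact learning, monotone DNF formulas, malicious omissions and errors, oblivious adversaries, randomized queries

## 1. Introduction

An engineer wants to know which combinations of component failures a system can survive. She keeps a working theory and revises it when a field report contradicts it. She can also try any combination on a simulator. The simulator has bugs, so on some inputs it crashes and on others it gives the wrong result. The bugs are not scattered at random, and may sit exactly on the cases she would most like to try. She has one advantage: they were there before she chose her experiments. If there are $L$ bad inputs, must she be prepared to run into all of them?

We show that for monotone DNF formulas she need not. The learner can build its membership queries from counterexamples, at random, so that the queries are informative and yet very unlikely to land in any fixed set of $L$ vectors. With high probability our algorithm never queries a faulty vector. It therefore treats omissions and lies alike.

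### 1.1. Related Work

With a correct teacher, monotone DNF formulas are learnable in polynomial time (Valiant, 1984; Angluin, 1988). Angluin and Slonim (1994) show that this survives when each vector is left unanswered independently with constant probability $p<1$. Bshouty and Eiron (2002) make the time polynomial in $1/(1-p)$.

In their closing section, Angluin and Slonim propose an adversary that specifies up to $p2^n$ unanswered vectors. They observe that it can hide a whole subcube, and they ask exactly how much power it needs. Angluin, Kriķis, Sloan, and Turán (1997) study malicious omissions and errors, and learn monotone DNF in time polynomial in $n$, $m$, and the number $L$ of faults. Bisht, Bshouty, and Khoury (2008) obtain a polynomial dependence on $L$ for all learnable classes closed under projection. These algorithms pay for each fault they meet, so their bounds are at least linear in $L$.

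The other known option is to ignore membership queries. With DNF hypotheses this takes superpolynomial time (Angluin, 1990). Hellerstein, Kletenik, Sellie, and Servedio (2012) show that the complexity is $2^{\tilde\Theta(\sqrt n)}$ for polynomial $m$. Klivans and Servedio (2004) achieve $2^{\tilde O(n^{1/3})}$ with other hypotheses. We know of no earlier algorithm that improves on both options for intermediate $L$.

We borrow from Angluin and Slonim the device of adding unverified terms to the hypothesis in order to constrain later counterexamples. Combining a few random examples is a form of dependent random choice (Fox and Sudakov, 2011). Our use of a conditionally independent copy in Lemma 2 is in the style of Tao's (2020) entropy proof of the sunflower bound. Sources for the lower bounds are given in Section 5.

### 1.2. Overview of the Model

The target $h_*$ is a monotone DNF formula with at most $m$ terms. An adversary who knows the target and the learner's program fixes a set $U$ of at most $L\le 2^n$ *faulty* vectors before the run begins. Membership queries outside $U$ are answered correctly. A query in $U$ may be answered "yes," "no," or "I don't know," as the adversary likes.

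Equivalence queries are answered correctly. A counterexample may depend on $h_*$, on $U$, and on the whole history, including the learner's past coin flips. The learner is given $n$, $m$, and $L$. It finishes when an equivalence query is answered "correct."

### 1.3. Discussion of the Model

It matters that $U$ is fixed in advance and that the learner is randomized. Otherwise the adversary can spoil the first $L$ queries, and the linear dependence on $L$ is unavoidable (Corollary 9). We assume nothing else about $U$. It may contain every minimal positive example and every counterexample the learner will see.

### 1.4. The Power of the Adversary

Theorems 7 and 8 show that for $\log L\le m\le L/2$, the time needed to learn with DNF hypotheses is
$$2^{\Theta\left(\sqrt{\log L\,\log m}\right)},$$
up to a factor polynomial in $n$. For $m=n$ this gives the following picture.

| Faults | Deterministic time | Randomized time |
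|---|---|---|
| $n^c$, $c$ a large constant | $n^{\Theta(c)}$ | $n^{\Theta(\sqrt c)}$ |
| $2^{n^\alpha}$, $0<\alpha<1/2$ | $2^{\Theta(n^\alpha)}$ | $2^{\Theta(\sqrt{n^\alpha\log n})}$ |

The lower bound hides a single subcube. So the strategy that Angluin and Slonim give as an example is optimal up to the constant in the exponent, even among strategies that lie. Theorem 10 gives a conditional lower bound for arbitrary hypotheses. The constants in our upper bound are large, and we have not tried to reduce them.

## 2. Preliminaries

We identify a vector with the set $X\subseteq[n]$ of its **zero** coordinates. For each term of $h_*$, the set of variables absent from it is called a *facet*. Thus $X$ is positive exactly when it is a subset of some facet.

A list of sets *covers* $X$ if one of its members contains $X$. A monotone DNF hypothesis is a list of sets, and it accepts the sets it covers. After a negative counterexample $X$ we delete from the hypothesis all supersets of $X$. This never deletes a positive set.

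Logarithms are base 2, and $m,L\ge2$. Let $s$ be the least positive integer for which the numbers
$$u=2^s,\qquad t=11+\left\lceil \frac{\log(L+1)}{s}\right\rceil$$
satisfy
$$(128ms)^{3t}\le u\qquad\text{and}\qquad 64m^2(n+1)\le u. \tag{1}$$
Then
$$s=O\left(\sqrt{\log L\,\log(m\log L)}+\log(mn)\right). \tag{2}$$
To see this, put $k=\log(L+1)$. The first condition in (1) follows from $72\log(128ms)\le s$ and $6k\log(128ms)\le s^2$. The former holds once $s$ exceeds a constant times $\log m$. The latter follows from the former if $s\ge k$, and from $s^2\ge6k\log(128mk)$ if $s<k$.

Our goal is therefore a running time of $u^{O(1)}$. Note that (1) forces $u\ge2^{288}$. Put
$$N=u^{41},\qquad \theta=u^{-80}.$$
In Sections 3 and 4, $r$ is either $t$ or $3t$. By (1), each of $2^{3r}$, $(1+\ln N)^r$, and $(128mr)^r$ is at most $u$.

We write $H$ for entropy and $I$ for mutual information. If $w$ is a positive function on a finite set containing the values of a random variable $Z$, Jensen's inequality gives
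$$H(Z)+\mathbb E\log w(Z)\le\log\sum_z w(z). \tag{3}$$

## 3. Using Membership Queries That Avoid the Faults

We begin with the informal idea. If $r$ examples are drawn independently, their union equals a given set $Z$ with probability at most $\mu^r$, where $\mu$ is the fraction of examples contained in $Z$. So either such unions contain about an $L^{-1/r}$ fraction of the examples, and make useful hypothesis terms, or they are spread over more than $L$ sets, and make safe queries. The $r$ examples come from a common facet with probability at least $m^{-r}$. Balancing $m^r$ against $L^{1/r}$ suggests the bound we seek.

Counterexamples, however, are chosen by an adversary. Unions that cover many past examples may cover no future one. We need to show that failure to predict the *future* is enough to make unions spread out.

A *record* $A$ has positions $1,\dots,N$. Each position $i$ is either empty or *filled* with a set $A_i$. We write $A^{<i}$ for the record obtained by emptying positions $i,\dots,N$. The following procedure tries to predict the next entry.

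```
Guess(A, r):
    Draw 3r positions independently and uniformly from [N]
    Discard those that are empty
    Return every union of zero or more of the drawn sets
        that has at most 3rs elements
End.
```

It returns at most $u$ sets. Let $g_r(A,X)$ be the probability that its output covers $X$. We call $A$ *$r$-unpredictable* if $g_r(A^{<i},A_i)\le\theta$ for every filled position $i$.

The next procedure proposes a query.

```
Probe(A, r):
    Draw a_1,...,a_r, b_1,...,b_r independently and uniformly from [N]
    If any of these positions is empty then Return "none"
    Let B be the union of the sets at a_1,...,a_r
    If |B| > rs then
        Return a uniformly random subset of B             (first exit)
    Endif
    If each b_j exceeds all of a_1,...,a_r, and the set
            at each b_j has at most s elements outside B, then
        Return the union of the sets at all 2r positions  (second exit)
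    Endif
    Return "none"
End.
```

We will show that on an unpredictable record, **Probe** avoids any fixed family of moderate size. The first lemma replaces a covering probability by a sum of products, which is easier to handle with entropy.

**Lemma 1** *Let $|X|\le s$, and let $W,W_1,W_2,\dots$ be independent, identically distributed random sets. For a set $R$, define*
$$\Phi(R)=\sum_{(S_1,\dots,S_r)}\ \prod_{\beta=1}^r\Pr[S_\beta\subseteq W],$$
*where the sum is over ordered partitions of $R$ into $r$ possibly empty parts. Then some $R\subseteq X$ satisfies*
$$\Phi(R)^2\le2u^5\Pr[X\subseteq W_1\cup\dots\cup W_{2r}].$$

**Proof:** Put $K=u^{3/r}$, and call $R$ *settled* if $\mathbb E\,4^{|R\cap W|}\le K$. Let $R_j=X\setminus(W_1\cup\dots\cup W_j)$. Let $\tau$ be the first $j\in\{0,\dots,r\}$ for which $R_j$ is settled, or $r$ if there is none.

While $R_j$ is not settled, the next step multiplies $4^{|X|-|R_j|}K^{-j}$ by a factor whose conditional mean exceeds 1. Hence
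$$\mathbb E\left[4^{|X|-|R_\tau|}K^{-\tau}\right]\ge1.$$
The variable in brackets is always at most $u^2$. It is at most $u^2/u^3\le1/2$ when $R_\tau$ is not settled. So $R_\tau$ is settled with probability at least $1/(2u^2)$.

Let $c(R)=\Pr[R\subseteq W_1\cup\dots\cup W_r]$, and choose a settled $R\subseteq X$ that minimizes $c(R)$. Since $W_{\tau+1},\dots,W_{\tau+r}$ are independent of the history up to $\tau$,
$$\Pr[X\subseteq W_1\cup\dots\cup W_{2r}]\ge c(R)/(2u^2).$$

For $v\in R$, let $d_v$ be the number of sets among $W_1,\dots,W_r$ that contain $v$. The product $\prod_{v\in R}d_v$ counts the partitions with $S_\beta\subseteq W_\beta$ for all $\beta$, so its mean is $\Phi(R)$. It vanishes unless $R\subseteq W_1\cup\dots\cup W_r$, and it is at most $2^{\sum_v d_v}=\prod_\beta2^{|R\cap W_\beta|}$. By Cauchy–Schwarz, $\Phi(R)^2\le c(R)K^r=c(R)u^3$. The two bounds together prove the lemma. ■

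We now prove the main lemma, which treats small sets. Two tuples with the same union can be cut into common pieces, and each piece is shared by one member of each tuple. This symmetry lets us pass from a hypothesis about predecessors to a conclusion that ignores order.

**Lemma 2** *Let $J\subseteq[N]$, and let $X_i$, $i\in J$, be sets of size at most $s$. Suppose that for each $i\in J$, when $2r$ positions are drawn independently and uniformly from $[N]$,*
$$\Pr\Big[X_i\subseteq\bigcup\{X_j: j\text{ is drawn},\ j\in J,\ j<i\}\Big]\le u^{-40}.$$
*Let $\mathcal U$ be a family of at most $u^r$ sets, and let $\mathcal T$ be the set of tuples $(i_1,\dots,i_r)\in J^r$ with $X_{i_1}\cup\dots\cup X_{i_r}\in\mathcal U$. Then $|\mathcal T|\le u^{-6}N^r$.*

**Proof:** Put $\pi=|\mathcal T|/N^r$, and assume $\pi>0$.

For $i\in J$, define a random set $W^{(i)}$ as follows. Draw $j$ uniformly from $[N]$. Take $X_j$ if $j\in J$ and $j\le i$, and take $\emptyset$ otherwise. The union of $2r$ independent copies contains $X_i$ with probability at most $u^{-40}+2r/N\le2u^{-40}$.

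Put $\rho(i,S)=N\Pr[S\subseteq W^{(i)}]$. Since $4u^{-35}\le u^{-34}$, Lemma 1 gives a set $R_i\subseteq X_i$ with
$$\sum_{(S_1,\dots,S_r)\text{ partitioning }R_i}\ \prod_\beta\rho(i,S_\beta)\le N^ru^{-17}. \tag{4}$$
For nonempty $S\subseteq X_i$, the number $\rho(i,S)$ is the rank of $i$ among the indices whose sets contain $S$. Also $\rho(i,\emptyset)=N$. Hence, for every $S$,
$$\sum_{i\in J:\ S\subseteq X_i}\frac1{\rho(i,S)}\le1+\ln N. \tag{5}$$

For a tuple in $\mathcal T$, let $\sigma$ be the multiset sum of $R_{i_1},\dots,R_{i_r}$. It has total size at most $rs$, and its support lies in a member of $\mathcal U$ of size at most $rs$. So $\sigma$ has at most $u^r\binom{2rs}{rs}\le u^{3r}$ possible values.

Choose $\mathbf i=(i_1,\dots,i_r)$ uniformly from $\mathcal T$. Then choose $\mathbf j$ uniformly among the tuples in $\mathcal T$ with the same $\sigma$. The pairs $(\mathbf i,\mathbf j)$ and $(\mathbf j,\mathbf i)$ have the same distribution, and
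$$H(\mathbf i)=H(\mathbf j)=r\log N+\log\pi,\qquad I(\mathbf i;\mathbf j)\le H(\sigma)\le3rs.$$
It follows that
$$\sum_{\alpha=1}^r I(i_\alpha;\mathbf j)\le r\log N-H(\mathbf i\mid\mathbf j)\le3rs-\log\pi. \tag{6}$$

To bound this sum from below, we form an $r\times r$ array of sets $S_{\alpha\beta}$. Suppose $v$ has multiplicity $d$ in $\sigma$. Let $\alpha_1<\dots<\alpha_d$ be the indices with $v\in R_{i_\alpha}$, and let $\beta_1<\dots<\beta_d$ be those with $v\in R_{j_\beta}$. Put $v$ into $S_{\alpha_1\beta_1},\dots,S_{\alpha_d\beta_d}$. Row $\alpha$ of the array, written $\mathbf S_\alpha$, partitions $R_{i_\alpha}$. Column $\beta$ partitions $R_{j_\beta}$. Exchanging $\mathbf i$ and $\mathbf j$ transposes the array, so
$$\sum_{\alpha,\beta}\mathbb E\log\rho(i_\alpha,S_{\alpha\beta})=\sum_{\alpha,\beta}\mathbb E\log\rho(j_\beta,S_{\alpha\beta}). \tag{7}$$

Apply (3) conditionally on $i_\alpha$, using (4), and conditionally on $S_{\alpha\beta}$, using (5). This gives
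$$H(\mathbf S_\alpha\mid i_\alpha)\le r\log N-17s-\sum_\beta\mathbb E\log\rho(i_\alpha,S_{\alpha\beta}),$$
$$H(j_\beta\mid S_{\alpha\beta})\le\log(1+\ln N)+\mathbb E\log\rho(j_\beta,S_{\alpha\beta}).$$
By the chain rule,
$$H(\mathbf j\mid i_\alpha)\le H(\mathbf S_\alpha\mid i_\alpha)+\sum_\beta H(j_\beta\mid S_{\alpha\beta}).$$
Sum over $\alpha$. The terms involving $\rho$ cancel by (7), and $r\log(1+\ln N)\le s$. Hence $\sum_\alpha H(\mathbf j\mid i_\alpha)\le r(r\log N-16s)$, that is,
$$\sum_\alpha I(i_\alpha;\mathbf j)\ge r(\log\pi+16s).$$
Together with (6) this yields $(r+1)\log\pi\le-13rs$. So $\pi\le u^{-6}$. ■

**Lemma 3** *Let $A$ be $r$-unpredictable and let $|\mathcal U|\le u^r$. The probability that* **Probe**$(A,r)$ *returns a member of $\mathcal U$ is at most $|\mathcal U|u^{-r}$ for the first exit, and at most $2u^{-6}$ for the second.*

**Proof:** At the first exit the output is uniform over more than $u^r$ sets. This gives the first bound.

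For $\mathbf a\in[N]^r$ and a filled position $i$, let $g(\mathbf a,i)$ be the probability that **Guess**$(A^{<i},r)$ covers $A_i$, given that its first $r$ draws are $\mathbf a$. For each $i$, the average of $g(\mathbf a,i)$ over $\mathbf a$ is at most $u^{-80}$. By Markov's inequality, the probability that **Probe** draws some filled position $b_j$ with $g(\mathbf a,b_j)>u^{-40}$ is at most $ru^{-40}$.

Now fix filled positions $\mathbf a$ whose union $B$ has at most $rs$ elements. Let $J$ consist of the filled positions $i$ with
$$i>\max\mathbf a,\qquad |A_i\setminus B|\le s,\qquad g(\mathbf a,i)\le u^{-40}.$$
Put $X_i=A_i\setminus B$ for $i\in J$. Consider a call **Guess**$(A^{<i},r)$ whose first $r$ draws are $\mathbf a$. Suppose that among its other $2r$ draws, the positions $j\in J$ with $j<i$ have sets $X_j$ whose union contains $X_i$. Then the union of $B$ with the corresponding sets $A_j$ contains $A_i$. It has at most $3rs$ elements, so it is returned. The supposed event therefore has probability at most $g(\mathbf a,i)\le u^{-40}$.

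Thus Lemma 2 applies, with the family $\{Z\setminus B:Z\in\mathcal U\}$. Given $\mathbf a$, the probability that all $b_j$ lie in $J$ and the output lies in $\mathcal U$ is at most $u^{-6}$. Finally, $u^{-6}+ru^{-40}\le2u^{-6}$. ■

We also need **Probe** to return something useful reasonably often.

**Lemma 4** *Let $J$ be any set of at least $N/(16m)$ filled positions of a record $A$. With probability at least $u^{-2}$,* **Probe**$(A,r)$ *draws all its positions from $J$ and returns a set.*

**Proof:** Take consecutive disjoint blocks $J_0<J_1<\dots<J_r$ of $J$, each of size $w=\lfloor|J|/(r+1)\rfloor\ge N/(64mr)$. We construct many successful draws.

For $j=1,\dots,r$, let $B_{j-1}$ be the union of the sets at $a_1,\dots,a_{j-1}$. Call $i\in J_j$ *close* if $|A_i\setminus B_{j-1}|\le s$.

- If at least half of $J_j$ is close, choose $a_j,\dots,a_r$ from $J_0$, choose $b_1,\dots,b_r$ among the close positions of $J_j$, and stop. Such a draw passes the test for the second exit, unless it has already taken the first.
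- Otherwise choose $a_j\in J_j$ not close, and continue.

If we never stop, then $|B_r|>rs$. We choose $b_1,\dots,b_r$ from $J_0$, and the first exit is taken.

Each of the $2r$ successive choices has at least $w/2$ options. The probability is therefore at least $(128mr)^{-2r}\ge u^{-2}$. ■

On a small ground set there is no room for unions to spread. This limits the number of entries of an unpredictable record.

**Lemma 5** *Suppose $A$ is $3t$-unpredictable and all its entries are subsets of a set $V$ with $|V|\le3ts$. Then $A$ has fewer than $N/(16m)$ entries.*

**Proof:** Take $r=3t$, and let $\mathcal U$ consist of all subsets of $V$. The first exit cannot occur, so by Lemma 3, **Probe**$(A,r)$ returns a set with probability at most $2u^{-6}$. If $A$ had $N/(16m)$ or more entries, Lemma 4 would make this probability at least $u^{-2}$. ■

## 4. The Monotone DNF Learning Algorithm

The algorithm maintains a list of positive sets called *anchors*, which it tries to enlarge. For each anchor $Y$ it builds an unpredictable record of sets $X\setminus Y$, where $X$ is a positive counterexample. It then queries $Y\cup Z$ for outputs $Z$ of **Probe**.

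Let **Batch**$(A,r)$ be the list of sets returned by $u^{82}$ independent calls of **Guess**$(A,r)$. It has at most $u^{83}$ members. For a set $F$, let $A[F]$ be the record obtained from $A$ by emptying the positions whose entries are not subsets of $F$. Call a batch *good* if the following holds whenever $X\subseteq[n]$ and $F$ is a facet or $[n]$:

> If $g_r(A[F],X)>\theta$, then the batch has a member $Z$ with $X\subseteq Z\subseteq F$.

With the same draws, a call on $A$ returns everything that a call on $A[F]$ returns. So a batch fails to be good with probability at most
$$(m+1)2^n(1-\theta)^{u^{82}}\le e^{-u}. \tag{8}$$
Goodness concerns all $X$ at once, so it does not matter that the adversary sees the batch before choosing a counterexample.

To keep the record for $Y$ unpredictable, we admit $X\setminus Y$ only if the current batch $\mathcal V_Y$ does not cover it. This raises a difficulty. A member $V$ of $\mathcal V_Y$ may mix examples from different facets, so that $Y\cup V$ is negative. We cannot then keep $Y\cup V$ in the hypothesis, and the adversary might supply only counterexamples that $V$ covers.

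But $V$ is small. The next procedure runs a separate predictor inside each $V$, and Lemma 5 limits how long the adversary can stay there. Put $M=u^{124}$. The whole algorithm halts as soon as an equivalence query is answered "correct."

```
Escape:
    Let h be the empty hypothesis
    For each anchor Y and each V in 𝒱_Y, create an empty record A_{Y,V}
    Repeat M times
        For each such pair (Y,V)
            Add Y ∪ Z to h for every Z in Batch(A_{Y,V}, 3t)
        Endfor
        Make equivalence queries with h, deleting the supersets of each
            negative counterexample, until a positive one X is received
        For each anchor Y such that 𝒱_Y covers X \ Y
            Let V be the first member of 𝒱_Y containing X \ Y
            Put X \ Y in the first empty position of A_{Y,V}
            If that record is now full, replace it by a new empty record
        Endfor
    Endrepeat
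    Return one of the M positive counterexamples, uniformly at random
End.
```

Call a facet $F$ *occupied* if it contains an anchor, and let $Y_F$ be the first anchor it contains. Call $X$ *trapped* if there is an occupied facet $F\supseteq X$ such that $\mathcal V_{Y_F}$ covers $X\setminus Y_F$.

**Lemma 6** *Suppose each $\mathcal V_Y$ has at most $u^{83}$ members, each of size at most $3ts$. If all batches in a call of* **Escape** *are good, then at most $M/8$ of its positive counterexamples are trapped.*

**Proof:** Fix an occupied facet $F$, and put $Y=Y_F$. Let $A$ be any record, full or not, used for a pair $(Y,V)$.

We claim that $A[F]$ is $3t$-unpredictable. Let $X\setminus Y$ be its entry at position $i$. Just before $X$ was received, a batch was drawn from $A^{<i}$. If $g_{3t}(A^{<i}[F],X\setminus Y)>\theta$, that batch added to $h$ a set $Y\cup Z$ with $X\subseteq Y\cup Z\subseteq F$. This set is positive and was not deleted. Then $X$ could not have been a counterexample, which proves the claim.

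By Lemma 5, each such record has fewer than $N/(16m)$ entries inside $F$. Each counterexample contributes at most one entry to the records of $Y$. So $Y$ has at most $M/N=u^{83}$ full records, and at most $u^{83}$ others. The number of counterexamples trapped because of $F$ is therefore at most $2u^{83}N/(16m)=M/(8m)$. Sum over the facets. ■

Here is the main algorithm. We call each iteration of its outer loop a *phase*.

```
Learn:
    Start with no anchors
    While there are fewer than 8m anchors do
        For each anchor Y, create an empty record A_Y
        For i = 1 to N
            For each anchor Y, let 𝒱_Y = Batch(A_Y, t)
            Let X_i = Escape
            For each anchor Y such that 𝒱_Y does not cover X_i \ Y
                Put X_i \ Y in position i of A_Y
            Endfor
        Endfor
        For each anchor Y, repeat u^3 times
            If Probe(A_Y, t) returns a nonempty set Z then
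                Make a membership query on Y ∪ Z
            Endif
        Endfor
        If some query of this phase was answered "yes" then
            Choose one such query Y ∪ Z and replace Y by Y ∪ Z
        Else
            Append X_i as an anchor, for a uniformly random i in [N]
        Endif
    Endwhile
    Report failure
End.
```

**Theorem 7** *Let $h_*$ be a monotone DNF formula with at most $m$ terms over $n$ variables, and let $U$ be any fixed set of at most $L$ faulty vectors. The algorithm* **Learn** *uses monotone DNF hypotheses and runs in time*
$$(mn)^{O(1)}\,2^{O\left(\sqrt{\log L\,\log(m\log L)}\right)}.$$
*With probability at least $9/10$ it identifies $h_*$ without making a membership query in $U$. If it is restarted after each failure, it identifies $h_*$ with probability 1, and its expected time obeys the same bound.*

**Proof:** Every phase either appends an anchor or strictly enlarges one. So there are at most $8m(n+1)$ phases, whatever the answers are. Each negative counterexample deletes a set that was previously added. It follows that the running time is $u^{O(1)}$, which is the stated bound by (2). By (1), there are at most $u^{250}$ batches and at most $u^4$ calls of **Probe**.

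We list four kinds of *mishap*, and bound the probability that each is the first to occur.

*(i) Some batch is not good.* By (8), this has probability at most $u^{250}e^{-u}$.

*(ii) In some phase, more than $N/4$ of the $X_i$ are trapped.* Here $X_i$ is judged against the lists in force when it is produced. As long as all batches are good, Lemma 6 shows that each $X_i$ is trapped with conditional probability at most $1/8$. By the Azuma–Hoeffding inequality, the probability is at most $e^{-N/32}$ per phase.

*(iii) A probe for an anchor $Y$ returns $\emptyset$, or returns $Z$ with $Y\cup Z\in U$.* If all batches are good, the admission rule makes $A_Y$ $t$-unpredictable; this uses goodness with $F=[n]$. Apply Lemma 3 to
$$\mathcal U=\{\emptyset\}\cup\{X\setminus Y:X\in U\}.$$
This family has at most $L+1\le u^{t-11}$ members. Both it and $A_Y$ are determined before the probe's coins are tossed. So the probability is at most $3u^{-6}$ per probe, and at most $3u^{-2}$ in all.

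*(iv) In some phase there is an occupied facet $F$ such that $A_{Y_F}[F]$ has at least $N/(16m)$ entries, but no probe for $Y_F$ returns a subset of $F$.* By Lemma 4, the probability is at most $(1-u^{-2})^{u^3}\le e^{-u}$ for each phase and facet.

Since $u\ge2^{288}$, the probability of any mishap is less than $1/100$. Until a mishap occurs, no query lies in $U$. Hence all answers are correct and all anchors are positive.

Consider a phase with no mishap so far, in which more than $N/2$ of the $X_i$ lie in occupied facets. More than $N/4$ of these are not trapped. So some occupied facet $F$ contains at least $N/(4m)$ untrapped $X_i$, and all of them are admitted to $A_{Y_F}$. Since (iii) and (iv) do not occur, some probe returns a nonempty $Z\subseteq F$, and the query $Y_F\cup Z$ is answered "yes." Such a phase does not append an anchor.

Call an anchor *new* if it lies in no occupied facet at the moment it is appended. We have just shown that, until a mishap occurs, each appended anchor is new with conditional probability at least $1/2$.

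Two new anchors can never lie in the same facet. Indeed, anchors only grow, so both would already have been in that facet when the later one was appended. Since all anchors are positive, at most $m$ of them are new.

Failure without a mishap therefore requires $8m$ trials, each succeeding with conditional probability at least $1/2$, to have at most $m$ successes. (Count any trial after a mishap or after halting as a success.) By Azuma–Hoeffding this has probability at most $e^{-9m/4}<1/50$. Adding the probability of a mishap gives less than $1/10$.

The analysis holds after any earlier history, so it applies to every restart. ■

The random omissions of Angluin and Slonim can be tolerated at the same time. Suppose that each vector outside $U$ is also unanswered independently with a known probability $p<1$, and that counterexamples do not depend on the coins of unqueried vectors. Add the requirement $u\ge(1-p)^{-2}$ to (1). In (iii), treat the at most $u^4$ vectors already queried as members of $U$. The family still has at most $u^{t-6}$ members, so the bound is unchanged. Until a mishap, every query now has a fresh coin. In (iv), require also that the probe's coin permit an answer; the bound becomes $e^{-\sqrt u}$. One run then succeeds with probability at least $9/10$, at an extra cost polynomial in $1/(1-p)$.

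## 5. Lower Bounds

The lower bounds use only omissions. The first combines the hidden subcube of Angluin and Slonim with the approximate fingerprint method of Angluin (1990), as sharpened by Hellerstein et al. (2012). The argument is essentially theirs. We include it to obtain the dependence on $m$ that we need.

**Theorem 8** *Let $100\le k\le n$ and $k\le m\le2^k$. Put $\tau=\lfloor\sqrt{k\log m}/12\rfloor$. For every randomized learner with DNF hypotheses, there are a monotone target with at most $m$ terms, a set of $2^k$ unanswered vectors, and a rule for choosing counterexamples, such that the learner finishes within $2^\tau$ steps with probability at most $1/4$.*

**Proof:** Note that $\tau\ge2$. Let $U$ consist of all subsets of $[k]$. Choose $m$ facets inside $[k]$ independently, including each element independently with probability $2^{-\lambda}$, where $\lambda=(\log m)/(3\tau)$. Membership queries are answered "I don't know" in $U$ and "no" elsewhere, whatever the target is.

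To each DNF formula $h$ with at most $2^\tau$ terms we assign a set $X_h\subseteq[k]$. Discard the terms that accept no subset of $[k]$.

Suppose first that some remaining term has at most $k/2$ unnegated variables in $[k]$. Then $h$ accepts a set $X_h\subseteq[k]$ of size at least $k/2$. Since $\lambda k/2\ge2\sqrt{k\log m}\ge\log m+2\tau$, this set is positive with probability at most $m2^{-\lambda k/2}\le2^{-2\tau}$.

Otherwise, repeatedly choose a variable in $[k]$ that occurs unnegated in more than half of the remaining terms, and discard those terms. After at most $\tau$ choices no term remains. The chosen variables form a set $X_h$ that $h$ rejects. It is negative with probability at most
$$(1-m^{-1/3})^m\le e^{-m^{2/3}}\le2^{-2\tau},$$
because $2\tau\le\sqrt{m\log m}/6\le m^{2/3}$.

Fix the learner's coins and run it for $2^\tau$ steps, answering each hypothesis $h$ with $X_h$. This run does not depend on the target. With probability at least $1-2^{-\tau}\ge3/4$ over the target, all these answers are true counterexamples. Averaging over the coins gives the required target. The rule is to return $X_h$ whenever it is a counterexample. ■

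With $k=\lfloor\log L\rfloor$, this matches Theorem 7 for $\log L\le m\le L/2$. It also shows that randomization is essential.

**Corollary 9** *Let $100\le n\le m\le2^n$. A deterministic learner with DNF hypotheses that tolerates $L$ omissions needs at least $\min\{L,\,2^{\lfloor\sqrt{n\log m}/12\rfloor}\}$ steps in the worst case.*

**Proof:** Apply Theorem 8 with $k=n$ to obtain a long run in which no membership query is answered. Let $U$ consist of the first $L$ vectors queried in that run. With this $U$, the first $L$ steps of the run are unchanged. ■

Other hypothesis representations are known to help when there are no membership queries, so one might hope that they improve the exponent of Theorem 7. Our last result is evidence that in general they do not.

Fix a predicate $P$ on $d$ bits and an integer $a$ with $2\le a\le d$. Goldreich's (2000) generator has a uniform seed $z\in\{0,1\}^\nu$. It publishes $\nu^a$ independent, uniformly random tuples $(j_1,\dots,j_d)$ of distinct indices, each with the label $P(z_{j_1},\dots,z_{j_d})$. Call it *pseudorandom* if no probabilistic polynomial-time algorithm distinguishes these labels from independent fair bits with advantage above $1/3$ for all large $\nu$.

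A conjecture of Applebaum and Lovett (2016), as stated by Daniely and Vardi (2021), implies that for every constant $a$ there is such a pseudorandom generator with $d=42a$. The predicate is the exclusive or of $5a$ bits with the majority of $37a$ other bits.

**Theorem 10** *Suppose the generator for $P$, $d$, and $a$ is pseudorandom. Put $n=d\nu$, $m=4^d\nu$, and $L=m^{3d^2}$. Then no learner with polynomial-time evaluable hypotheses can, for all large $\nu$, identify every monotone DNF formula with at most $m$ terms against $L$ fixed omissions, within $\nu^a/10$ steps and with probability at least $3/4$.*

Under the conjecture, this gives a lower bound of $m^{\Omega(\sqrt c)}$ for $L=m^c$, with $n\le m$. The encoding of the generator as a DNF formula follows Daniely and Vardi. We add a hidden coloring that makes membership queries useless.

**Proof:** The variables are the pairs $(i,j)\in[d]\times[\nu]$. Put $q=\lceil\nu^{1/d}\rceil$, and give each variable an independent uniform color $\chi(i,j)\in[q]$. For each $y\in P^{-1}(1)$ and each $\kappa\in[q]^d$, the target has the facet
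$$\{(i,j): z_j=y_i\text{ and }\chi(i,j)=\kappa_i\}.$$
There are at most $2^dq^d\le m$ facets. Identify a tuple with the set $\{(1,j_1),\dots,(d,j_d)\}$. Whatever the colors are, this set is positive exactly when $P(z_{j_1},\dots,z_{j_d})=1$.

Let $U$ consist of the sets of size at most $3d^2$. There are at most $(n+1)^{3d^2}\le L$ of them. A larger set $Z$ can be positive only if, for each $i$, all its elements $(i,j)$ have the same color. For fixed $Z$ this has probability at most $q^{d-|Z|}\le\nu^{-2d}$.

Suppose the learner exists. Given a list of labeled tuples, a distinguisher runs it for $\nu^a/10$ steps. It answers membership queries with "I don't know" in $U$ and "no" elsewhere. For an equivalence query it advances through the unread part of the list to the next misclassified tuple, and returns that tuple. It accepts exactly if it reaches the end of the list without finding one.

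If the labels are fair bits, each prediction is wrong with probability $1/2$, independently of the past. Acceptance requires at most $\nu^a/10$ errors in $\nu^a$ predictions, and so has probability $o(1)$.

If the labels come from the generator, note that the simulation does not depend on $\chi$. Hence, with probability at least $1-\nu^{a-2d}$ over $\chi$, all its "no" answers are correct. In that case it agrees with a legitimate teacher until the list is exhausted. A correct hypothesis exhausts the list, so the distinguisher accepts with probability at least $3/4-o(1)$. This contradicts pseudorandomness. ■

## 6. Future Directions

The constant in the exponent remains open. The informal calculation in Section 3 suggests a value near 2, far below what our analysis gives. The bounds also do not match when $m$ is much smaller than $\log L$.

Theorem 10 treats polynomially many faults. At $L=2^n$, the algorithm of Klivans and Servedio is faster than any learner with DNF hypotheses. It would be useful to know how many faults are needed before richer hypotheses begin to help.

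Finally, one can ask which other classes allow a learner to avoid a large fixed set of faults. Horn sentences are a natural candidate, since the vectors violating a given clause are closed under the union operation used here. Lemma 2 applies to any sequence of small sets. However, the first exit of **Probe** and the bound on the number of anchors both rely on monotonicity, and would need replacements.
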